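\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{natbib}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\Pone}{\#\mathrm{P}_1}
\newcommand{\Out}{\mathrm{out}}
\newcommand{\In}{\mathrm{in}}

\title{Lifted Inference in 2-Variable Markov Logic Networks Extended by Tables with Functional Dependencies: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We extend 2-variable Markov logic networks with cardinality constraints by \emph{tables}: relations of any fixed arity whose atoms share one tuple of variables and are combined only with each other and with unary atoms. For every set of functional dependencies, which may be imposed on any fixed number of tables, we determine the complexity of exact inference. If the canonical basis of the dependencies satisfies a simple nesting condition, inference is domain-liftable. Otherwise it is $\Pone$-hard for some fixed model.
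\end{abstract}

\section{Introduction}

Markov logic networks (MLNs) describe distributions over relational structures by weighted first-order formulas \citep{rd06}. A class of MLNs is \emph{domain-liftable} if exact inference takes time polynomial in the size of the domain. MLNs with two variables have this property \citep{vdb11,vdb14}, while three variables already allow $\Pone$-hard inference \citep{beame15}.

\citet{kl18} showed that two-variable logic stays liftable when one binary relation is required to be a function. \citet{k20} allowed any number of such constraints, by expressing them through cardinalities and computing count distributions. This led to the liftability of counting quantifiers \citep{k21}. More recent work treats modulo counting \citep{sun26} and nested unary function symbols \citep{k26}. All these functions have one argument. There are also liftable fragments with relations of higher arity \citep{beame15,kl18}, but they come without function constraints. Yet most constraints on relational data involve several columns: a teacher and a time determine a room, or a street and a city determine a postcode, which in turn determines the city. These are \emph{functional dependencies}.

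In this paper we determine exactly which sets of functional dependencies preserve domain liftability, assuming $\Pone\not\subseteq\mathrm{FP}$ (Theorem~\ref{thm:main}). The use of higher-arity atoms has to be restricted, since otherwise inference is hard with no dependencies at all. We let them occur with one fixed tuple of variables, together with unary atoms and without equality. The dependencies are arbitrary, and they may be imposed on any number of relations. For arity three, the only hard case is that of partial Latin squares. For keys, the liftable cases are the hierarchical ones, so even the acyclic family of keys $\{1,2\},\{2,3\},\{3,4\}$ is hard.

Our algorithm follows \citet{k20} in turning functionality into an equation between counts. The lower bound takes more work. Complexity classifications for functional dependencies are known when a database is part of the input \citep{lkw21,gik23}, but here the only input is the domain size. We show that any violation of the nesting condition allows us to compare degrees of vertices in a bipartite graph, and that such comparisons can encode a tiling.

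\section{Background}

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$ and call its elements \emph{positions}. The domain is $\Delta$ and $n=|\Delta|$. A \emph{row} is an element of $\Delta^k$. The \emph{agree set} of two rows is the set of positions at which they have equal entries. The projection of $R\subseteq\Delta^k$ to $K\subseteq[k]$ is $\pi_KR$.

\subsection{Markov Logic Networks}

An MLN is a finite set $\Phi$ of weighted formulas $(\alpha,w)$. A world $\omega$ has weight $\exp\sum_{(\alpha,w)\in\Phi}w\cdot N(\alpha,\omega)$, where $N(\alpha,\omega)$ counts the true groundings of $\alpha$. We assume that every $e^w$ is rational. Formulas may also be \emph{hard}, in which case all their groundings must hold. The \emph{partition function} $Z$ is the total weight, and probabilities are weights divided by $Z$.

For a list of formulas $\Psi$, let $\mathbf N(\Psi,\omega)$ be the vector of their counts. The (unnormalized) \emph{count distribution} of $\Psi$ gives, for each vector, the total weight of the worlds having that vector. A \emph{cardinality constraint} $(\Psi,g)$ discards the worlds with $g(\mathbf N(\Psi,\omega))=0$ \citep{k20}. We require the $\{0,1\}$-valued function $g$ to be computable in polynomial time.

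\subsection{Functional Dependencies}

A relation $R\subseteq\Delta^k$ satisfies the dependency $X\to Y$ if any two of its rows that agree on $X$ also agree on $Y$. If $Y=[k]$, then $X$ is a \emph{key}. A key $X$ together with the cardinality constraint $|R|=n^{|X|}$ makes $R$ a total function of $|X|$ arguments.

Fix a set $F$ of dependencies. A set $W\subseteq[k]$ is \emph{closed} if $X\subseteq W$ implies $Y\subseteq W$ for all $X\to Y$ in $F$. Intersections of closed sets are closed, and $W^+$ denotes the least closed superset of $W$. A relation satisfies $F$ exactly when all its agree sets are closed.

A set $P$ is \emph{pseudo-closed} if it is not closed and $Q^+\subseteq P$ for every pseudo-closed $Q\subsetneq P$. The dependencies $P\to P^+$ with $P$ pseudo-closed form the \emph{canonical basis}, which is equivalent to $F$ \citep{gd86}. Thus $W$ is closed exactly when it \emph{respects} every pseudo-closed $P$, meaning that $P\not\subseteq W$ or $P^+\subseteq W$. We call the sets $P$ and $P^+$ the \emph{sides} of $F$ and denote their family by $\mathcal H(F)$. By definition,
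\begin{equation}\label{eq:side}
P\subsetneq K \ \Longrightarrow\ P^+\subseteq K\qquad\text{for $P$ pseudo-closed and $K$ a side.}
\end{equation}
In particular, the intersection of two incomparable sides is closed.

\subsection{Domain-Lifted Inference}

Throughout, the model is fixed and $n$ is given in unary. The class $\Pone$ consists of the $\#\mathrm P$ functions with unary input, and hardness refers to polynomial-time Turing reductions. We use two known results.

\begin{proposition}[\citealp{k20,k21}]\label{prop:two}
For a fixed MLN and a fixed list $\Psi$, both consisting of two-variable formulas that may contain counting quantifiers, the count distribution is computable in time polynomial in $n$.
\end{proposition}

\begin{proposition}[{\citealp[Lemma 3.2]{kuang25}}]\label{prop:tiling}
There are a finite set of tiles, horizontal and vertical compatibility relations, and tiles $t_1,\dots,t_4$ for which the following problem is $\Pone$-hard. Given $r,r'\ge1$ in unary, count the tilings of the $h\times h$ grid, $h=r+r'+2$, whose first row is $t_1t_2t_3^{r}t_4^{r'}$.
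\end{proposition}

\section{MLNs with Functional Dependencies}

Our vocabulary has unary and binary \emph{base predicates} and, separately, $k$-ary \emph{table predicates}. A \emph{tuple formula} is a Boolean combination of atoms $R(x_1,\dots,x_k)$, with $R$ a table predicate, and atoms $U(x_a)$, with $U$ a unary base predicate. It is grounded over all $k$ variables.

\begin{definition}
An \emph{$F$-model} consists of an MLN, a cardinality constraint, and a set of table predicates each of which must satisfy $F$. Every formula in the MLN and in the cardinality constraint is one of the following:
\begin{itemize}
\item a two-variable formula over the base predicates, possibly with counting quantifiers;
\item a tuple formula;
\item a tuple formula in which all variables but one are existentially quantified.
\end{itemize}
A \emph{query} is a two-variable sentence over the base predicates.
\end{definition}

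The first item alone covers the function constraints of \citet{k20}. The complexity of $F$-models depends on the following condition.

\begin{definition}
An \emph{obstruction} in a family of sets consists of positions $b,c$ and members $K_b,K_c,K,K'$, where $K=K'$ is allowed, such that
\[
b\in K_b\setminus K_c,\qquad c\in K_c\setminus K_b,\qquad b,c\in K\cap K',\qquad K_b\not\subseteq K,\qquad K_c\not\subseteq K'.
\]
A family is \emph{tame} if it has no obstruction.
\end{definition}

\begin{theorem}\label{thm:main}
Let $F$ be any set of functional dependencies on $[k]$.
\begin{enumerate}
\item[(a)] If $\mathcal H(F)$ is tame, then for every $F$-model the partition function and the probability of any fixed query are computable in time polynomial in $n$.
\item[(b)] Otherwise there is an $F$-model, with hard formulas only, whose partition function is $\Pone$-complete and in which the probability of a fixed query is $\Pone$-hard. There is also an $F$-model with no cardinality constraint whose partition function is $\Pone$-hard when the weights are part of the input.
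\end{enumerate}
\end{theorem}

\begin{example}
Let $F$ consist of pairwise incomparable keys, all different from $[k]$. Its sides are the keys and $[k]$. This family is tame exactly when, for any two positions, the sets of keys containing them are nested or disjoint. That is the \emph{hierarchical} condition known from probabilistic databases \citep{ds07}. For instance, timetables with the keys \{time, teacher\}, \{time, class\} and \{time, room\} are liftable. Adding the key \{teacher, class\} makes them hard.
\end{example}

\begin{example}
For $k=3$, an obstruction requires all three pairs to be sides. Their intersections are then closed, so all three pairs are pseudo-closed and hence keys. The only hard case is therefore that of partial Latin squares. In particular, the postcode dependencies from the introduction are liftable.
\end{example}

\begin{example}
Hardness does not need composite keys: $\{1\to2,\ 3\to24,\ 5\to4\}$ has an obstruction with $b=2$, $c=4$ and $K=K'=234$. The set $\{1\to2,\ 4\to3,\ 13\to4,\ 24\to1\}$ has the sides $1,12,4,34,123,234,1234$. It has an obstruction with $K=234$ and $K'=123$, but none with $K=K'$.
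\end{example}

\section{Count Distributions for Tame Dependencies}

In this section we prove part (a). Tameness is preserved when we remove members, intersect all members with a fixed set, or add singletons or the whole ground set. We first show that a tame family has a position on which we can recurse.

\begin{lemma}\label{lem:pivot}
A tame family on a nonempty set $V$ has a position $v\in V$ with the following property: if members $K\ni v$ and $L\not\ni v$ intersect, then $L\subseteq K$.
\end{lemma}
\begin{proof}
Draw an arrow from $b$ to $c$ if there are members $K$ and $L$ with $b,c\in K$, $c\in L$, $b\notin L$ and $L\not\subseteq K$. We need a position with no outgoing arrow, so it suffices to exclude directed cycles. Tameness excludes cycles of length two. Hence, for an arrow from $b$ to $c$, every member containing $b$ but not $c$ lies inside every member containing both.

Suppose that there is a cycle with vertex set $X$. Call a member \emph{full} if it contains $X$, and \emph{partial} if it meets $X$ but is not full. Partial members exist, by the definition of an arrow. Let $L$ be any maximal partial member. Some arrow of the cycle goes from $b\in L$ to $c\notin L$. Every member containing $b$ and $c$ properly contains $L$, and so it is full. Also, $L$ lies in every full member. As $L$ was an arbitrary maximal partial member, every partial member lies in every full one. But the arrow from $b$ to $c$ is witnessed by a full member and a partial member not contained in it, a contradiction.
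\end{proof}

Let $\mathcal G$ be a family on $V$. Give each position $a$ a finite domain $D_a$, coloured with a fixed number of colours. Give each $K\in\mathcal G$ a fixed number of predicates on $D_K=\prod_{a\in K}D_a$. Under an interpretation of these predicates, the \emph{type} of a tuple in $D_V$ records the colours of its entries and the values of all predicates on its projections. The \emph{histogram} records how many tuples have each type. The next lemma extends the use of separator variables and merged variables by \citet{beame15}.

\begin{lemma}\label{lem:hist}
For a fixed tame $\mathcal G$, the number of interpretations with each histogram can be computed in time polynomial in the sizes of the domains.
\end{lemma}
\begin{proof}
By symmetry, these numbers depend only on the sizes of the colour classes. We use induction on $|V|$. Predicates on the empty set have constantly many interpretations, which we treat one at a time. This also settles the case $V=\emptyset$.

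Take $v$ from Lemma~\ref{lem:pivot}. Let $W_1,\dots,W_r$ be the connected components of the hypergraph on $V\setminus\{v\}$ formed by the members avoiding $v$. By the choice of $v$, a member containing $v$ contains every $W_i$ that it meets. By induction we count, for each $i$, the interpretations of the predicates inside $W_i$ by their histogram on $D_{W_i}$.

Fix such interpretations. Regard each $W_i$ as a single position with domain $D_{W_i}$, coloured by types. For each $x\in D_v$, the remaining predicates with entry $x$ at $v$ form an instance on these $r<|V|$ positions. Its family is tame, because it is obtained by intersecting members with a set of representatives of the $W_i$. We solve it by induction.

The instances for different $x$ are independent. The overall histogram is the sum of their histograms, each tagged with the colour of $x$. So we multiply their generating polynomials and then sum over the histograms on the $D_{W_i}$, with their multiplicities. There are constantly many types. Hence all polynomials have polynomially many terms, with coefficients of polynomial length.
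\end{proof}

It remains to express dependencies by counts. A relation $R$ satisfies $P\to P^+$ exactly when
\begin{equation}\label{eq:card}
|\pi_PR|=|\pi_{P^+}R|.
\end{equation}
This test is standard in dependency discovery \citep{tane99}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Colour each element by the set of unary predicates it satisfies. Proposition~\ref{prop:two} gives the joint count distribution of the colours, the two-variable formulas and the query, over the interpretations of the base predicates. The tables depend on that interpretation only through the colours. So fix the sizes of the colour classes, and let $\mathcal G$ be $\mathcal H(F)$ together with the singletons and $[k]$. This family is tame.

Every remaining quantity that we need has the form $|\pi_K\beta|$, where $K\in\mathcal G$ and $\beta$ is a tuple formula, identified with the set of rows satisfying it. This covers the counts of the other formulas of the model and both sides of \eqref{eq:card}. For each such pair $(K,\beta)$, introduce a variable $z$ and a predicate $S$ on $\Delta^K$. As in Skolemization \citep{vdb14}, we use a cancellation:
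\[
z^{|\pi_K\beta|}=\sum_{S\,:\,S\cap\pi_K\beta=\emptyset}(1-z)^{|S|}\,z^{\,n^{|K|}-|S|}.
\]
Both $|S|$ and the condition $S\cap\pi_K\beta=\emptyset$ can be read from the histogram. Lemma~\ref{lem:hist} therefore gives the joint generating polynomial of all the quantities $|\pi_K\beta|$.

We now have the number of worlds for each of the polynomially many vectors of counts. We discard the vectors that violate \eqref{eq:card} for a constrained table, a hard formula, or the cardinality constraint. Summing the others with their weights gives $Z$. Restricting the sum to vectors in which the query holds gives the numerator of its probability.
\end{proof}

\section{Counting Graphs with Degree Equations}

We next prepare two hard problems. For the first, fix an alphabet $\Sigma$ and relations $H_1,H_2\subseteq\Sigma^2$. The input consists of numbers $\ell_\sigma$ for $\sigma\in\Sigma$, with sum $\ell$, and a number $1\le s<\ell$, all in unary. Put $s_1=1$ and $s_2=s$. A \emph{ring} is a map $f:\mathbb Z_\ell\to\Sigma$ that takes each value $\sigma$ exactly $\ell_\sigma$ times and satisfies $(f(j),f(j+s_i))\in H_i$ for all $j$ and $i=1,2$.

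\begin{lemma}\label{lem:ring}
For some $\Sigma,H_1,H_2$, counting rings is $\Pone$-hard.
\end{lemma}
\begin{proof}
We reduce from Proposition~\ref{prop:tiling}. The letters are the ordinary tiles, marked copies $\hat t_1,\dots,\hat t_4$, and a separator. The relation $H_1$ contains the horizontally compatible pairs of ordinary tiles, the horizontally compatible pairs $(\hat t_i,\hat t_j)$ with $i\le j$, and all pairs containing a separator. The relation $H_2$ contains the pair of two separators, the vertically compatible pairs whose second tile is ordinary, and all pairs of an ordinary tile followed by a marked one.

Take $s=h+1$ and $\ell=hs$. Prescribe $h$ separators and $1,1,r,r'$ occurrences of the marked tiles. By $H_2$, the separators fill one residue class modulo $s$, so they cut the ring into $h$ rows of length $h$. By $H_1$, exactly one row is marked, and it reads $\hat t_1\hat t_2\hat t_3^{r}\hat t_4^{r'}$. Starting at this row we obtain a tiling, and each tiling arises from $\ell$ rings. It remains to sum over the numbers of ordinary tiles.
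\end{proof}

A \emph{degree system} has finitely many left vertex types, right vertex types and edge labels. Each label may be used between one left type and one right type. The system also has a finite list of \emph{equations} $(t,\Lambda)$, where $t$ is a type and $\Lambda$ is a set of labels. The input gives, in unary, the number of vertices of each type and a number $d$ for each equation. We count the simple bipartite graphs on these vertices, with labelled edges and no isolated vertices, that satisfy all equations. An equation requires every vertex of type $t$ to meet exactly $d$ edges with labels in $\Lambda$.

Counting bipartite graphs whose degrees are listed one by one was recently shown to be $\#\mathrm P$-complete \citep{margins26}. That does not suffice here, because we have only constantly many types. We work modulo a prime $p$ and cancel orbits of size divisible by $p$, a standard device in modular counting \citep[see][]{fj15}. The cancellation lets a collection of edges act as one edge carrying an integer.

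\begin{lemma}\label{lem:degree}
The counting problem of some degree system is $\Pone$-hard.
\end{lemma}
\begin{proof}
Let $T$ be the number of rings for an instance of Lemma~\ref{lem:ring}. Since $T\le|\Sigma|^\ell$, it is determined by its residues modulo $O(\ell)$ primes $p>2\ell+2$ of polynomial size. Fix such a prime.

\emph{The graphs.} There are four \emph{ports}, $(i,\Out)$ and $(i,\In)$ for $i=1,2$. The right vertices are $p\ell$ \emph{hubs} and, for each direction $i$, $\ell$ \emph{wires}. The left vertices are called \emph{leaves}. For each port, there are $p\ell$ leaves called \emph{heads} and $p(p-1)\ell$ leaves called \emph{tails}. Among the hubs, and among the heads of each port, $p\ell_\sigma$ carry the letter $\sigma$. Each wire of direction $i$ chooses a state $(\sigma,\sigma',\varepsilon)\in H_i\times\{0,1\}$. We make the state part of the type and sum over the numbers of wires in each state, with multinomial coefficients. There are three kinds of edges.
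\begin{itemize}
\item Every leaf has one \emph{parent} edge, to a hub. For each port, a hub has as children one head with its own letter and $p-1$ tails.
\item Every head has one \emph{mark} edge, to a wire. A wire of direction $i$ in state $(\sigma,\sigma',\varepsilon)$ has $p$ marks from $(i,\Out)$-heads with letter $\sigma$, $p$ marks from $(i,\In)$-heads with letter $\sigma'$, and no others.
\item Every leaf has $2\ell$ \emph{load} edges, to hubs or wires. A wire as above has $p(\ell-1-s_i+\varepsilon\ell)$ loads. For each out-port and each in-port, a hub has $4p\ell-(\ell-1)$ loads from the leaves of these two ports together.
\end{itemize}
This is an instance of a fixed degree system. The number of choices for the parent edges is a product of multinomial coefficients. By symmetry, each choice has the same number $Z_0$ of completions. So we can compute $Z_0$, and we fix the parent edges.

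\emph{Invariant completions.} Partition the hubs into $\ell$ \emph{blocks}, each consisting of $p$ hubs with the same letter. For each block, take a type-preserving permutation of order $p$ that cycles its hubs and carries their children along. These permutations generate a group $\mathbb Z_p^\ell$ acting on the completions. Modulo $p$, $Z_0$ equals the number of invariant completions.

In an invariant completion, a leaf adjacent to a hub of another block is adjacent to all $p$ hubs of that block. This is impossible, as leaves have degree at most $2\ell+2$. Choose a representative hub in each block. An invariant completion is then given by the wire states and by the edges from the children of the representatives to wires and to hubs of their own block.

Counting only these edges, each wire must receive one out-mark, one in-mark and $\ell-1-s_i+\varepsilon\ell$ loads. Suppose that the $p$ children of a representative in port $q$ send $j_q$ loads to wires. Then each hub of the block receives $2p\ell-j_q$ loads of that port. So the hub equations say that both out-ports have the same value $j\in\{0,\dots,\ell-1\}$ and both in-ports have the value $\ell-1-j$. We call $j$ the \emph{index} of the block.

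\emph{One port.} A leaf that sends $e$ loads to wires can place its other loads on the non-parent hubs of its block in $\binom{p-1}{2\ell-e}\equiv(-1)^e$ ways. Let the variable $y_u$ record loads sent to the wire $u$, and let the head's mark go to $u_0$. Since the graph is simple, the head cannot also send a load to $u_0$. The head and the $p-1$ tails therefore contribute
\[
\prod_{u\ne u_0}(1-y_u)\prod_u(1-y_u)^{p-1}\equiv\frac{\prod_u(1-y_u^p)}{1-y_{u_0}}\pmod p .
\]
The homogeneous part of degree $j_q<p$ is $y_{u_0}^{j_q}$. Modulo $p$, then, each port sends all its $j_q$ loads to the wire that it marks, with weight one.

\emph{Rings.} The marks of direction $i$ define a permutation of the blocks. If a wire leads from a block of index $j$ to one of index $j'$, its load equation reads $j'=j+s_i-\varepsilon\ell$. Its state is determined by the two blocks, whose letters must form a pair in $H_i$. Direction $1$ makes the set of indices closed under adding $1$ modulo $\ell$. Hence the indices form a bijection from the blocks to $\mathbb Z_\ell$, and the letters form a ring. Each ring arises from $\prod_\sigma\ell_\sigma!$ bijections, and there are $\ell!$ ways to assign the wires of each direction. Thus
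\[
Z_0\equiv(\ell!)^2\prod_\sigma\ell_\sigma!\cdot T\pmod p,
\]
which determines $T$ modulo $p$.
\end{proof}

\section{Dependencies That Are Not Tame}

In this section we prove part (b). We assume throughout that $\mathcal H(F)$ has an obstruction.

\subsection{Choosing a Side}

We first find a side $M$ that separates into two halves, which will be the two ends of an edge. For each half we also find two sides through which that end can be inspected.

\begin{lemma}\label{lem:structure}
There are a side $M$, a partition $M=O\cup M_b\cup M_c$ with $O$ closed (possibly empty), and positions $b\in M_b$, $c\in M_c$, such that:
\begin{enumerate}
\item[(i)] every side $L\subsetneq M$ lies in $O\cup M_b$ or in $O\cup M_c$.
\end{enumerate}
Moreover, for each $v\in\{b,c\}$ there are sides $A_v\not\subseteq M$ and $B_v\subseteq M$ with $B_v\not\subseteq A_v$, and a closed set $Y_v$, such that the following hold for $X_v=A_v\cap M$ and $I_v=A_v\cap B_v$:
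\begin{enumerate}
\item[(ii)] $v\in I_v\subseteq O\cup M_v$ and $O\subseteq Y_v\subseteq X_v\setminus\{v\}$;
\item[(iii)] every side $L\not\subseteq X_v$ that is properly contained in $A_v$ or in $B_v$ has $L\cap X_v\subseteq Y_v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a side \emph{split} if two sides not contained in it have incomparable intersections with it. We choose $M,b,c,A_b,A_c$ and an auxiliary side $D$ in one of two ways.

\emph{Case 1: some side is split.} Let $M$ be a minimal split side. Let $K_b,K_c\not\subseteq M$ witness this, with $b\in(M\cap K_b)\setminus K_c$ and $c\in(M\cap K_c)\setminus K_b$. Let $A_v\subseteq K_v$ be a minimal side that contains $v$ and is not contained in $M$. Put $D=A_c$.

\emph{Case 2: no side is split.} Take an obstruction, and let $M\subseteq K$ be a minimal side containing $b$ and $c$. Since $K_b\not\subseteq M$ and $M$ is not split, $K_c\subsetneq M$. Likewise $K_b\subseteq K'$, so $K'\not\subseteq M$. Let $A_b\subseteq K_b$ and $A_c\subseteq K'$ be minimal sides not contained in $M$ that contain $b$ and $c$, respectively. Let $D$ be a maximal side with $K_c\subseteq D\subsetneq M$. Then $b\notin D$ by the minimality of $M$, and $D\not\subseteq A_c$ because $K_c\not\subseteq K'$. Also $X_b\subseteq X_c$, because $M$ is not split and $c\in X_c\setminus X_b$.

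In both cases $b\in A_b\setminus D$ and $c\in D\setminus A_b$. A side properly contained in $M$ is not split and does not properly contain $D$. The sets $X_b$, $X_c$ and $A_b\cap D$ are intersections of incomparable sides, so they are closed. Hence $O=X_b\cap D$ is closed, and it lies in both $X_b$ and $X_c$.

Consider the hypergraph on $M\setminus O$ whose edges are cut out by $A_b$, by $D$, and by the sides properly contained in $M$. Let $M_b$ be the component of $b$, and let $M_c$ be the rest. Suppose that $c\in M_b$. Take a shortest sequence $A_b=L_0,L_1,\dots,L_r=D$ of these sides in which consecutive ones meet in $M\setminus O$. Then $r\ge2$ and $L_1\subsetneq M$, so $L_0\not\subseteq L_1$. Also $L_2\not\subseteq L_1$: this follows from the property of $D$ if $r=2$, and from the minimality of $r$ otherwise. Both $L_0$ and $L_2$ meet $L_1\setminus O$, but they do not meet each other in $M\setminus O$. So $L_1$ is split, a contradiction. We obtain $c\in M_c$ and (i), as well as $X_b\subseteq O\cup M_b$ and $D\cap M\subseteq O\cup M_c$.

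Let $B_v$ be a minimal side inside $M$ that contains $v$ and is not contained in $X_v$. Such a side exists because $M$ qualifies. In Case 2 we choose $B_c$ inside $D$, which also qualifies. In all cases $v\in I_v\subseteq O\cup M_v$.

Finally, let $Y_v$ be the union of the sets $L\cap X_v$ over all sides $L\not\subseteq X_v$ that avoid $v$. It contains $O$, as we see by taking $L=D$ for $v=b$ and $L=A_b$ for $v=c$. Property (iii) follows from the minimality of $A_v$ and $B_v$. To see that $Y_v$ is closed, let $P\subseteq Y_v$ be pseudo-closed. Since $P\subsetneq M$ is not split, the sets $L\cap P$ form a chain, and their union is $P$. So $P\subsetneq L$ for one such $L$, and $P^+\subseteq L\cap X_v\subseteq Y_v$ by \eqref{eq:side}.
\end{proof}

We fix these objects and record some consequences. The sets $X_v$ and $I_v$ are closed. If $P\subseteq O\cup M_v$ is pseudo-closed, then
\begin{equation}\label{eq:stay}
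P^+\subseteq O\cup M_v\quad\text{or}\quad P^+=M.
\end{equation}
Indeed, $P^+\subseteq M$ by \eqref{eq:side}. If $P^+\neq M$, then (i) applies to it. If it lies in the other half, then $P\subseteq O$ and so $P^+\subseteq O$. From (i) and \eqref{eq:stay} we get, for $O\subseteq Y\subsetneq M$,
\begin{equation}\label{eq:halves}
Y\text{ is closed}\iff Y\setminus M_b\text{ and }Y\setminus M_c\text{ are closed.}
\end{equation}

In particular, $C_v=Y_v\cap(O\cup M_v)$ is closed. Extend it to a maximal closed subset $C_v^*$ of $(O\cup M_v)\setminus\{v\}$, and put $C=C_b^*\cup C_c^*$. Then $C$ is closed by \eqref{eq:halves}, and
\begin{equation}\label{eq:det}
v\in(C\cup\{a\})^+\quad\text{for every }a\in M_v\setminus C.
\end{equation}
For if $(C_v^*\cup\{a\})^+$ stays in $O\cup M_v$, it contains $v$ by maximality. Otherwise it contains $M$ by \eqref{eq:stay}.

\subsection{Layouts}

A \emph{layout} consists of finitely many hard tuple formulas and the requirement that certain tables satisfy $F$. Its counting problem asks for the number of worlds, called \emph{solutions}, in which the formulas of a fixed list have prescribed counts. The counts and the domain size are given in unary. We call the unary predicates \emph{pools} and the table predicates \emph{groups}.

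In a layout we can prescribe the sizes of pools and groups, and we can require the entries of a group at a position to lie in a pool. We can define groups by tuple formulas, so we can require a union of groups to satisfy $F$. By prescribing the size of a projection to one position, we can also require a group to \emph{cover} a pool there, that is, to use exactly the values of the pool. If the group and the pool have the same size, each value is then used once, and we say that the group \emph{enumerates} the pool. This is the counting argument of \citet[Lemma 1]{k20}. Entries are \emph{fresh} if they enumerate a new pool, disjoint from all pools introduced before.

A reduction may sum over prescribed sizes and divide by known factors. Placing disjoint pools of given sizes in the domain contributes a multinomial coefficient, so we treat such pools as given sets. Numbering the $m$ rows of a group contributes $m!$. Giving $m$ numbered rows fresh entries at one position also contributes $m!$.

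A \emph{main table} is a group that satisfies $F$, has fresh entries at all positions outside $M$, and takes its entries in $M$ from given pools. At each position of $C$, all main tables use the same pool, which has one element.

\subsection{Comparing Degrees}

We now show how to compare the numbers of rows that two groups have at each value of $b$ or of $c$. The next lemma provides a test that reacts only when two rows agree on a whole side.

\begin{lemma}\label{lem:sensor}
Let $K$ be a side, let $X^\circ\subsetneq X\subsetneq K$ be closed sets, and put $S=K\setminus X$. Suppose that every side $L\subsetneq K$ meeting $S$ lies in $X^\circ\cup S$. Let $W\subseteq K$ be such that $W\cap X$ is closed, and put $W^\circ=W\cap(X^\circ\cup S)$. If $W\ne K$, then $W$ is closed if and only if $W^\circ$ is. If $W=K$, then exactly one of the two is closed.
\end{lemma}
\begin{proof}
Only pseudo-closed sets $P\subseteq K$ matter, and by \eqref{eq:side} they are of four kinds.
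\begin{enumerate}
\item If $P\subseteq X$, both sets respect $P$, since $W\cap X$ and $W\cap X^\circ$ are closed.
\item If $P$ meets $S$ and $P^+\subsetneq K$, then $P^+\subseteq X^\circ\cup S$. So both sets respect $P$ or neither does.
\item If $P^+=K$, then $P$ meets $S$ because $X$ is closed, and so $P\subseteq X^\circ\cup S$. For $W\ne K$, each of the two sets respects $P$ exactly when $P\not\subseteq W$.
\item If $P=K$, every proper subset of $K$ respects $P$.
\end{enumerate}
This proves the claim for $W\ne K$. Now let $W=K$. If $K$ is pseudo-closed, the third kind does not occur, so $W^\circ$ is closed and $W$ is not. If $K$ is closed, the third kind does occur, and $W^\circ=X^\circ\cup S$ fails to respect it.
\end{proof}

\begin{lemma}\label{lem:compare}
Consider a layout, a position $v\in\{b,c\}$, and groups $G_1,G_2$, each contained in a main table. Weight each solution by the number of bijections $G_1\to G_2$ that preserve the entries in $I_v$. The weighted counting problem reduces to the counting problem of another fixed layout. The same holds for a product of any fixed number of such weights.
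\end{lemma}
\begin{proof}
We may prescribe $|G_1|=|G_2|=m$. The construction only adds new groups and leaves the old ones unchanged, so it can be carried out independently for several weights.

\emph{Step 1: expressing the weight by links.} Add groups $Q_0,Q_1,Q_2$ of $m$ numbered rows each.
\begin{itemize}
\item The rows of $Q_1$ and $Q_2$ take their entries in $X_v$ freely from the pools of the main tables. The rows of $Q_0$ do so in $I_v$.
\item At each position of $A_v\setminus X_v$, the group $Q_i$ ($i=1,2$) enumerates the values that $G_i$ has there. These values form a pool, defined by requiring $G_i$ to cover it.
\item At each position of $B_v\setminus X_v$, each of the three groups enumerates the same new pool.
\item All other entries are fresh.
\end{itemize}
For the moment, also impose four conditions, which we call \emph{links}:
\[
\pi_{A_v}Q_i=\pi_{A_v}G_i\quad\text{and}\quad\pi_{B_v}Q_i=\pi_{B_v}Q_0\qquad(i=1,2).
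\]
Because of the enumerated positions, each link determines a bijection between its two groups. The composite bijection from $G_1$ through $Q_1,Q_0,Q_2$ to $G_2$ preserves the entries in $I_v=A_v\cap B_v$. Conversely, every such bijection arises from the same number of choices of $Q_0,Q_1,Q_2$, a known power of $m!$. So it suffices to remove the links.

\emph{Step 2: a signed sum for one link.} We remove the two links along $B_v$ first and then the two along $A_v$. Write the current link as $\pi_KQ=\pi_KG$, where $Q=Q_i$ and $(K,G)$ is $(B_v,Q_0)$ or $(A_v,G_i)$. Put
\[
X=K\cap X_v,\qquad S=K\setminus X,\qquad E=X\setminus(O\cup M_v),\qquad X^\circ=(X\cap C_v)\cup E.
\]
For $K=B_v$ we have $E=\emptyset$ by (ii). In both cases $X^\circ$ avoids $v$ and contains $X\cap Y_v$. It is also closed: for $K=B_v$ it is an intersection of closed sets, and for $K=A_v$ we use \eqref{eq:halves}. By (iii), Lemma~\ref{lem:sensor} applies.

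All rows of $G\cup Q$ agree on $X\cap C_v$. A row of $Q$ can agree with a row of $G$ only within $K$, and with another row of $Q$ only within $X_v$. Two rows of the same group never agree at a position of $S$.

Drop the link. Call a solution \emph{admissible} if, for any two rows of $G\cup Q$, their agree set minus $S$ is closed. A solution that satisfies the link is admissible. Indeed, the link along $A_v$ then holds for $Q_i$, so each set in question is $X$ or the intersection of $X$ or $X_v$ with an agree set of $G_i$.

For $r\in Q$, define two \emph{pieces}. The row $r^\circ$ keeps the entries of $r$ in $X^\circ\cup S$ and is fresh elsewhere. The row $r^\bullet$ is fresh in $E\cup S$ and keeps the other entries. For $J\subseteq Q$, let $R_J$ be $G\cup Q$ with every $r\in J$ replaced by its two pieces.

Consider two rows whose agree set minus $S$ is $Y$, at least one of which is replaced. Ignoring $S$, they give rise in $R_J$ to the agree sets $Y\cap X^\circ$ and $Y\setminus E$. The only other set that can arise, between pieces of opposite kinds, is the closed set $X\cap C_v$. Moreover,
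\[
Y\text{ is closed}\iff Y\cap X^\circ\text{ and }Y\setminus E\text{ are closed.}
\]
For $E=\emptyset$ this holds because $Y\cap X^\circ=X^\circ$. Otherwise $K=A_v$ and $C_v\subseteq Y\subseteq X_v$, and it follows from \eqref{eq:halves}. Note also that if an agree set $W\subseteq K$ is closed, then so is $W\setminus S=W\cap X$.

Let $\chi(r)$ be $1$ if the agree sets of $r$ with all rows of $G$ are closed, and $0$ otherwise. We have shown that $R_J$ satisfies $F$ exactly when the solution is admissible, $\chi(r)=1$ for all $r\in Q\setminus J$, and $\chi(r^\circ)=1$ for all $r\in J$. Hence
\begin{equation}\label{eq:signed}
\sum_{J\subseteq Q}(-1)^{|J|}\,\mathbf 1(R_J\models F)=\mathbf 1(\text{admissible})\prod_{r\in Q}\bigl(\chi(r)-\chi(r^\circ)\bigr).
\end{equation}

In an admissible solution, Lemma~\ref{lem:sensor} shows that the factor of $r$ vanishes unless $r$ agrees with some row of $G$ on all of $K$. If this happens for every $r$, the link holds. Then $r$ shares entries in $S$ only with its partner, and its factor is $1$ if $K$ is closed and $-1$ otherwise. So \eqref{eq:signed} is the indicator of the link, up to a known sign.

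\emph{Step 3: each term is counted by a layout.} Fix $|J|$ and introduce groups for $Q\setminus J$, for the pieces $r^\circ$ and for the pieces $r^\bullet$. The first two together enumerate the pools at $S$. Require the union of all three with $G$ to satisfy $F$. In all other conditions, let $r^\bullet$ take the place of $r$. With rows numbered, a row corresponds bijectively to its two pieces, apart from the choice of fresh entries. This is because the only positions kept by both pieces have one-element pools.

We check that the substitution does not change the other conditions. When $K=B_v$, the only other condition on $Q$ is the link along $A_v$, which does not involve $S$. When $K=A_v$, the only other condition is that the table created for the link along $B_v$ satisfies $F$. The rows of that table outside $Q$ can agree with rows of $Q$ only within $B_v$, which is disjoint from $E\cup S$. Pairs of rows of $Q$ have closed agree sets, both before and after the substitution, whenever $R_J\models F$. At this stage $Q$ consists of two groups, and we divide each of them according to $J$.

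Summing \eqref{eq:signed} over all solutions thus expresses the count with the link as a known linear combination of polynomially many counts without it.
\end{proof}

We refer to an application of Lemma~\ref{lem:compare} as \emph{comparing $G_1$ and $G_2$ at $v$}.

\subsection{The Reductions}

Suppose that, for each $v\in\{b,c\}$, a main table covers pools of one common size at all positions of $M_v\setminus C$. By \eqref{eq:det}, the entry at such a position determines the entry at $v$. This gives a surjection between pools of equal size, which is a bijection. We call it an \emph{alignment}. Every agree set of the table is therefore one of
\begin{equation}\label{eq:four}
C,\qquad C\cup M_b,\qquad C\cup M_c,\qquad M,
\end{equation}
according to whether the two rows agree at neither of $b$ and $c$, at $b$ only, at $c$ only, or at both. We view each row as an edge between its entries at $b$ and $c$.

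\begin{proposition}\label{prop:layout}
The counting problem of some fixed layout is $\Pone$-hard.
\end{proposition}
\begin{proof}
\emph{Case A: $M$ is pseudo-closed.} By \eqref{eq:stay} and \eqref{eq:halves}, the first three sets in \eqref{eq:four} are closed, while the last is not. A main table as above is thus a simple bipartite graph without isolated vertices, together with a choice of alignments and fresh entries. These choices contribute known factorials. We represent vertex types by pools and edge labels by groups, and we reduce from Lemma~\ref{lem:degree}.

Consider an equation $(t,\Lambda)$ with value $d$, where $t$ is a left type with $n_t$ vertices. If $n_t>0$, add $d$ new right vertices. Use a new label between them and type $t$, and prescribe $dn_t$ edges with this label. Since the graph is simple, every vertex of type $t$ has exactly $d$ new edges. Compare at $b$ these edges and the edges that have a label in $\Lambda$ and an end of type $t$. Within one main table, preserving $I_b$ is the same as preserving $b$. So the weight is $(d!)^{n_t}$ if the equation holds, and $0$ otherwise. Right types are treated in the same way at $c$. Dividing by the known factors gives the count for the degree system.

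\emph{Case B: $M$ is closed.} Then $M=P^+$ for a side $P\subsetneq M$. By (i), one of the two middle sets in \eqref{eq:four} contains $P$ and is not closed. If the pools at $b$ and $c$ have equal size, the entries at $b$ and $c$ therefore determine each other. A main table is now a perfect matching with a nonempty \emph{bundle} of parallel rows on each matched pair. Conversely, all such tables satisfy $F$, because $C$ and $M$ are closed.

We reduce from Lemma~\ref{lem:ring}. The pool at $b$ consists of $\ell$ \emph{cells}, of which $\ell_\sigma$ carry the letter $\sigma$. At $c$ there is a pool of $\ell$ \emph{wires} for each direction $i=1,2$. We use four main tables, $(i,\Out)$ and $(i,\In)$, each matching the cells to the wires of direction $i$. All four cover the same pools in $M_b\setminus C$, and the two tables of one direction cover the same pools in $M_c\setminus C$. Each wire of direction $i$ chooses a pair $(\sigma,\sigma')\in H_i$. Its out-rows must go to a cell with letter $\sigma$, and its in-rows to a cell with letter $\sigma'$.

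Divide each main table into four groups, and write $u,j,x,y$ for the numbers of their rows in a bundle. The first group enumerates the cells, so $u=1$. Compare the first groups of all four tables at $b$, and those of the two tables of each direction at $c$. This forces the compared tables to have the same alignments on $I_b\setminus C$ and $I_c\setminus C$, respectively. The alignments thus contribute a known power of $\ell!$. Each further comparison imposes an equation at a set of cells or wires, with the factorial of the common value as the weight at each of them. We impose the following conditions.
\begin{enumerate}
\item The four bundles at a cell have the same values of $j$, $x$ and $y$.
\item At one distinguished wire of direction $1$, $j_\In=u$. At the others, $j_\In=j_\Out+u$.
\item At every wire of direction $1$, $x_\In=x_\Out$ and $y_\In=y_\Out$.
\item Each wire of direction $2$ chooses one of the equations $j_\In=j_\Out+x_\Out$ and $j_\In+y_\In=j_\Out$.
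\end{enumerate}
We also prescribe the totals $\sum x=\ell s$ and $\sum y=\ell(\ell-s)$ in each table.

The wires of direction $1$ define a permutation of the cells. By condition 2, each of its cycles contains the distinguished wire. So there is one cycle, along which $j$ takes the values $1,\dots,\ell$. By condition 3 and the totals, $x=s$ and $y=\ell-s$ at every cell. Condition 4 then says that direction $2$ adds $s$ modulo $\ell$, and the choice of equation at each wire is unique. The letters therefore form a ring.

Each ring arises from $\prod_\sigma\ell_\sigma!$ numberings of the cells and $(\ell-1)!\,\ell!$ assignments of the wires. The comparison weights and the numbers of choices of fresh entries are explicit products of factorials and multinomial coefficients in the values just determined. They are the same for every ring. Dividing by these factors gives the number of rings.
\end{proof}

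\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Take the layout of Proposition~\ref{prop:layout}. Let $\Psi$ be its list of formulas, which we may assume to include the atom of every predicate. Enlarging the domain only changes the known factor for placing the pools.

The vectors of counts have fixed length. So they can be encoded injectively by single integers that are polynomially bounded in the counts, are at least their sum, and can be decoded in polynomial time. Add a tautology with one free variable to $\Psi$, so that $g$ can read $n$. Let $g$ accept the vector encoded by $n$, if there is one. Let it also accept the vector of the world in which all predicates are empty. That world satisfies all hard formulas of our layouts.

For this fixed $F$-model, the partition function at the code of a vector used by the reduction is one plus the number of solutions. It is therefore $\Pone$-hard. It belongs to $\Pone$, because a world can be guessed and checked in polynomial time. If $U$ is the nonempty pool at position $b$, the query $\forall x\,\neg U(x)$ has probability $1/Z$, so this probability is hard as well.

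For the last claim, drop the cardinality constraint and give each formula of $\Psi$ its own weight $w_j$. The partition function is then a polynomial, of polynomial degree, in the constantly many variables $e^{w_j}$. Its coefficients are the counts of the layout, and interpolation recovers them.
\end{proof}

\section{Conclusions}

We have classified all sets of functional dependencies by their effect on lifted inference in 2-variable MLNs with tables and cardinality constraints. Unless $\Pone\subseteq\mathrm{FP}$, the approach of replacing functionality by equations between counts, together with Lemma~\ref{lem:hist}, covers every liftable set of dependencies in this setting.

Some questions remain. Our lower bound imposes the dependencies on several tables, and it uses either a cardinality constraint or weights given as input. It does not settle the complexity of particular sequences, such as the number of partial Latin squares. We also do not know where the boundary lies when tuple formulas may contain equalities between positions.

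\end{document}
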